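# The Variance Floor of a Sieve: Exact Worst-Case Length of Honest Confidence Intervals for a Bounded Mean near Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

> Suppose $n$ bounded observations share a mean, and their dependency graph is known only to lie in a sieve of $M$ candidates, each with neighborhoods of size at most $K$. We ask how short an honest confidence interval can be when the data happen to be i.i.d. with a law near $F$. For $K=o(n^{1/3})$ and arbitrary $M$, we find the answer for the worst sieve, including the constant. The variance of $F$ must be replaced by a *variance floor*, the value of an optimal transport problem with $K$ marginals and entropy budget $K\log M/n$. The lower bound applies to all intervals, holds for almost every sieve of random equal-sized clusterings, and persists when covariances are known to be nonnegative. The largest candidate variance estimate attains the bound on every sieve. Hence honesty has no first-order cost on all sieves of size $M$ if and only if $\log M=o(n/K)$. We also evaluate the floor in closed form as $K\to\infty$. It follows a universal curve up to a threshold set by the sub-Gaussian constant of $F$, and is linear beyond it.

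## 1 Introduction

To fix ideas, consider the mean of $n$ bounded observations with a known, sparse dependency graph. Summing products of estimated influence function values over neighboring pairs gives a consistent variance estimator, and with it a Wald-type interval. If the observations turn out to be i.i.d., this interval is asymptotically as short as the one that assumes independence from the start. Allowing for one sparse graph is free.

Davies and van der Laan [2014] treat the case where the dependence structure is unknown. They compute a variance estimate for each member of a large collection of candidate structures, called a sieve, and look for a plateau in the results. Their Theorem 2 assumes a finite entropy integral, and a single envelope with bounded neighborhoods that contains every candidate. They remark that the entropy condition could be relaxed. They also describe a conflict: the sieve must be rich enough to contain a valid structure, but small enough for its estimates to converge uniformly. Among the intended applications are poorly understood networks, where no sparse envelope need exist.

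In this paper we determine how far such a method can go without the envelope. A sieve of $M$ graphs with neighborhoods of size at most $K$ has an entropy budget $\beta=K\log M/n$. We show that dependence costing less than this budget can be hidden in the sieve, so that no procedure can tell the data from an i.i.d. sample. An honest interval must allow for the largest variance that can be hidden, which we call the floor. We then show that under independence the expected maximum of the candidate estimates is asymptotically at most the floor, whatever the sieve. For a bounded mean and $K=o(n^{1/3})$, the two bounds agree to first order.

The closest earlier work is Aronow et al. [2016]. They introduced the maximum of the variance estimates over all graphs compatible with given constraints, and proved it conservative for bounded degrees. They left its limit undetermined and gave no lower bound. Kojevnikov and Song [2023] prove that the variance cannot be estimated consistently when a known cluster contains a positive fraction of the sample; see also Pötscher [2002]. Here every cluster is small, and the difficulty comes from the number of candidates. Arias-Castro et al. [2012] study the related problem of detecting a correlated subset of Gaussian coordinates. To our knowledge, the floor and the matching bounds are new.

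Several tools are borrowed. The lower bound uses soft covering [Wyner, 1975; Han and Verdú, 1993] and the principle that permutation mixtures are nearly independent [Han and Niles-Weed, 2024]. We prove the versions we need. The upper bound combines the reverse Sidorenko inequality of Sah et al. [2020] with the dual potentials of entropic optimal transport [Carlier and Laborde, 2020]. Transport under an information constraint is studied by Bai et al. [2023].

Section 2 sets out the problem, and section 3 defines the estimator and the floor. Section 4 states the main theorems. Section 5 evaluates the floor, and section 6 discusses limitations. Proofs are in the appendices.

**Notation conventions.** We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $|C|$ for the length of an interval. Fix $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ normal quantile. Unless stated otherwise, $F$ is a fixed law on $[0,1]$ with mean $\mu$ and variance $v>0$.

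## 2 Target Parameter

We observe $O=(O_1,\dots,O_n)\in[0,1]^n$ with law $P$, where every $O_i$ has mean $\psi(P)$. The sample mean $\bar O$ has influence functions $O_i-\psi(P)$, and we put $\sigma^2(P)=n\operatorname{Var}_P(\bar O)$.

A graph $G$ on $\{1,\dots,n\}$ is a *dependency graph* for $P$ if the observations in any two disjoint vertex sets with no edge between them are independent. Let $\Omega_{G,i}$ consist of $i$ and its neighbors. All graphs in a sieve satisfy $|\Omega_{G,i}|\le K$ for every $i$, where $K\ge2$. A *sieve* $T$ is a nonempty collection of at most $M$ such graphs. Both $K$ and $M$ may depend on $n$.

Let $\mathcal M(T)$ be the set of laws with a common mean and a dependency graph in $T$. Let $\mathcal M^+(T)$ be the submodel with identical marginals and nonnegative covariances. A sequence of possibly randomized intervals $C_n$ is *honest* over models $\mathcal M_n$ if, for every $c>0$,

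$$\liminf_n\ \inf\{P(\psi(P)\in C_n):P\in\mathcal M_n,\ \sigma^2(P)\ge c\}\ge1-\alpha .$$

We judge an interval by its expected length under independence,

$$L_n(C_n)=\sup\{\mathbb E_{H^n}|C_n|:\ H\text{ a law on }[0,1],\ \mathrm{TV}(H,F)\le n^{-1/3}\}.$$

The shrinking neighborhood rules out intervals tailored to the single law $F$. For the usual i.i.d. interval, $L_n\sim2z\sqrt{v/n}$.

A *random sieve* consists of $M$ independent, uniformly distributed partitions of $\{1,\dots,n\}$ into blocks of size $K$. Each partition is viewed as a union of cliques. Whenever random sieves appear, $n$ runs through sample sizes divisible by $K$. Such a sieve arises when the units are clustered by the ranks of one of $M$ independent continuous covariates, and the analyst does not know which.

## 3 Sieve Estimators and the Variance Floor

For $x\in\mathbb R^n$ let

$$A_G(x)=\frac1n\sum_{i=1}^n\sum_{j\in\Omega_{G,i}}x_ix_j .$$

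The candidate estimates are $\sigma_n^2(G)=A_G(O-\bar O)$, with $\bar O$ subtracted from each coordinate. Define

$$\bar\sigma_n^2=\max_{G\in T}\sigma_n^2(G),\qquad C_n^*=\bar O\pm z\sqrt{(\bar\sigma_n^2)_+/n}.$$

This is the maximal estimator of Aronow et al. [2016], applied to $T$. Every version of the Sieve Plateau estimator lies within the range of the candidate estimates, so it is at most $\bar\sigma_n^2$.

A *coupling* is a law $Q$ of $(X_1,\dots,X_K)$ whose marginals all equal $F$. Put

$$I(Q)=\mathrm{KL}(Q\,\|\,F^K),\qquad U=\frac1K\Big\{\sum_{i=1}^K(X_i-\mu)\Big\}^2 .$$

A sample made of independent clusters with law $Q$ has $\sigma^2=\mathbb E_QU$. The *variance floor* is

$$V_K(F,\beta)=\sup\{\mathbb E_QU:\ Q\text{ a coupling},\ I(Q)\le\beta\}.$$

From now on,

$$\beta_n=\frac{K\log M}{n},\qquad V_n=V_K(F,\beta_n),\qquad \ell_n=2z\sqrt{V_n/n}.$$

**Proposition 1.** *The function $V_K(F,\cdot)$ is concave and nondecreasing, with $V_K(F,0)=v$. Writing $\beta^*=\max(\beta,\sqrt\beta)$,*

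$$\frac v2\min\{Kv,\beta^*\}\ \le\ V_K(F,\beta)-v\ \le\ \min\{(K-1)v,\,3\beta^*\}.$$

## 4 Supporting Theory

Theorem 1 is the lower bound. It places no restriction on how the interval is built, so it covers plateau rules, subsampling and bootstraps alike.

**Theorem 1.** *Assume $K^3/n\to0$, let $M\ge1$ be arbitrary, and let $T_n$ be random sieves. For almost every realization of $(T_n)$, every sequence of intervals that is honest over $\mathcal M^+(T_n)$ satisfies*

$$\liminf_n L_n(C_n)/\ell_n\ge1 .$$

The intervals may depend on the realized sieves and on $F$. Theorem 2 attains the bound on every sieve, with no knowledge of $F$ and no sign condition on the covariances.

**Theorem 2.**

*(a) For all $n$, $K$, $M$ and every sieve $T$, if $X_1,\dots,X_n$ are i.i.d. with law $F$, then*

$$\mathbb E\max_{G\in T}A_G(X-\mu)\le V_K\Big(F,\frac{K\log M}{n}\Big).$$

*(b) Assume $K^3/n\to0$. For every sequence of sieves, $C_n^*$ is honest over $\mathcal M(T_n)$, and $\limsup_nL_n(C_n^*)/\ell_n\le1$.*

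Thus $\ell_n$ is the exact first-order length on the worst sieve, and almost every random sieve is a worst one. Knowing that covariances are nonnegative does not shorten it. In particular, on a random sieve the upward bias of the largest estimate cannot be smoothed away. A rule that shortens $C_n^*$ by a fixed factor near independence is not honest.

The next theorem describes the estimator when the data are dependent, and explains the word "floor".

**Theorem 3.** *Assume $K^3/n\to0$. Let $P_n$ have all marginals equal to $F$ and a dependency graph $G_n$ with neighborhoods of size at most $K$. Form $\bar\sigma_n^2$ from $G_n$ together with a random sieve of $M$ partitions, drawn independently of the data. Then*

$$\frac{\bar\sigma_n^2}{\max\{\sigma^2(P_n),V_n\}}\to1\quad\text{in probability}.$$

So $C_n^*$ has the oracle length whenever the true variance is above the floor. The theorems also show how far an entropy condition can be relaxed.

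**Corollary.** *Assume $K^3/n\to0$, with $n$ divisible by $K$.*

*(i) Every sequence of sieves of size at most $M$ admits an interval that is honest over $\mathcal M(T_n)$ and has $L_n\le(1+o(1))\,2z\sqrt{v/n}$ if and only if $\log M=o(n/K)$.*

*(ii) Let $K$ be fixed. Every sequence of sieves of size at most $M$ admits a uniformly consistent estimator of $\sigma^2(P)$ over $\mathcal M^+(T_n)$ if and only if $\log M=o(n)$.*

For comparison, the standard concentration inequality for dependency graphs [Janson, 2004] and a union bound give the sufficiency in (i) only for $\log M=o(n/K^3)$.

## 5 Evaluating the Floor

If $F$ has finite support and Shannon entropy $\mathsf H$, the coupling $X_1=\dots=X_K$ has $I(Q)=(K-1)\mathsf H$. The floor therefore takes its largest possible value $Kv$ once $\log M\ge n\mathsf H(K-1)/K$. For Bernoulli$(1/2)$ and $K=2$, couplings are indexed by their correlation $\rho$. The floor is then $(1+\rho)/4$, where $\rho\in[0,1]$ solves

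$$\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)=\min(\beta,\log2).$$

For large neighborhoods, the floor depends on $F$ through only two numbers. One is $v$, and the other is the sub-Gaussian constant

$$\gamma^2=\sup_{\lambda\ne0}2\lambda^{-2}\log\mathbb E_Fe^{\lambda(X-\mu)}\ \ge v .$$

**Proposition 2.** *Let $s(\beta)\ge1$ solve $s-1-\log s=2\beta$, and let $s_*=\gamma^2/(\gamma^2-v)\in(1,\infty]$. For each $\beta\ge0$,*

$$\lim_{K\to\infty}V_K(F,\beta)=\begin{cases}v\,s(\beta),& s(\beta)\le s_*,\\[2pt] \gamma^2(2\beta+\log s_*),& s(\beta)>s_*.\end{cases}$$

In the first regime, the couplings that attain the limit give every cluster a small Gaussian random effect. In the second, they also give a fraction of order $1/K$ of the clusters a shift of constant size.

The second regime matters for rare outcomes. For Bernoulli$(p)$ with $p\neq1/2$, one has $\gamma^2=(1-2p)/\{2\log((1-p)/p)\}$ [Buldygin and Moskvichova, 2013]. For $p=1/2$, one has $\gamma^2=v$.

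| $\beta$ | 0.01 | 0.1 | 1 |
|---|---|---|---|
| Bernoulli(0.5) | 1.10 | 1.33 | 2.12 |
| Bernoulli(0.01) | 1.12 | 1.79 | 4.75 |

Table 1: The unavoidable factor $\sqrt{V_K(F,\beta)/v}$ in interval length on a worst sieve, in the limit $K\to\infty$.

## 6 Discussion and Future Directions

For a bounded mean and $K=o(n^{1/3})$, we have found the exact worst-case price of not knowing which of $M$ graphs is correct. The mean is the simplest asymptotically linear estimator, so the lower bound constrains any general theory of influence function based variance estimation.

The bound is a worst case over sieves. A structured sieve can be much cheaper than its cardinality suggests. If all candidates lie inside one graph with bounded neighborhoods, as in Theorem 2 of Davies and van der Laan [2014], that graph alone serves as a sieve with $M=1$. Our results therefore do not conflict with theirs, or with their time series simulations.

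Optimality is proved at independence. Theorem 3 gives the length of $C_n^*$ under dependence, but we do not claim it is optimal at every dependent law. The exact price for an individual structured sieve, and the range of $K$ beyond $n^{1/3}$, are not settled here.

## APPENDIX A. Basic Properties of the Floor

We repeatedly use the entropy inequality $\mathbb E_Qg\le I(Q)+\log\mathbb E_{F^K}e^g$.

**Proof of Proposition 1.** The objective is linear in $Q$ and $I$ is convex, which gives concavity. Monotonicity and the value at zero are immediate. Cauchy–Schwarz gives $V_K\le Kv$.

Let $f$ have $F$-mean zero and range in an interval of length one, and put $U_f=K^{-1}\{\sum f(X_i)\}^2$. Write $e^{y^2}=\mathbb Ee^{\sqrt2yZ}$ with $Z$ standard normal. Hoeffding's lemma gives $\mathbb E_{F^K}e^{U_f}\le\mathbb Ee^{Z^2/4}=\sqrt2$. Hence

$$\mathbb E_QU_f\le1+I(Q).\tag{1}$$

Taking $f(x)=x-\mu$ and expanding the exponential also gives $\mathbb E_{F^K}e^{uU}\le1+uv+2u^2$ for $0<u\le1$. Thus $V_K\le v+\beta/u+2u$. For $\beta>0$, take $u=\min(1,\sqrt\beta)$ to obtain the upper bound.

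For the lower bound, let $\theta\in[0,1]$ and let $Q$ have density

$$q=\tfrac12\sum_{\pm}\prod_i\{1\pm\theta(x_i-\mu)\}$$

with respect to $F^K$. This is a coupling. With $y=K\theta^2v$, we have $\mathbb E_QU=v+(K-1)\theta^2v^2\ge v+vy/2$. By Jensen's inequality,

$$I(Q)\le\log\int q^2\,dF^K=\log\frac{(1+y/K)^K+(1-y/K)^K}{2}\le\log\cosh y\le\min(y,y^2).$$

Choose $y=\min(Kv,\beta^*)$. □

Split $[0,1]$ into finitely many intervals of length at most $w$, called *cells*, and discard those of $F$-measure zero. Let $a(x)$ be the conditional mean of $F$ on the cell containing $x$. Let $F_w$ be the law of $a(X)$, with variance $v_w$.

A coupling of $F_w$ can be *lifted* to a coupling of $F$. Given the cells, draw the coordinates independently from $F$ conditioned on those cells. Lifting preserves relative entropy and the covariances of distinct coordinates.

**Lemma 1.** *If $w\le v/3$, then for all $K$ and $\beta$,*

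$$(1-3w/v)^2\,V_K(F,\beta)\le V_K(F_w,\beta)\le V_K(F,\beta).$$

*Proof.* Lifting gives the second inequality. Write $V=V_K(F,\beta)$. Proposition 1 implies $V\ge\frac12v^2\min(K,1+\beta)$.

The residual $f(x)=x-a(x)$ is centered and satisfies $|f|\le w$. By (1), rescaled, every coupling with $I(Q)\le\beta$ has

$$\mathbb E_QU_f\le4w^2\min(K,1+\beta)\le8w^2V/v^2 .$$

Applying $a$ to each coordinate gives a coupling of $F_w$ with no larger relative entropy. Minkowski's inequality now gives $\sqrt{V_K(F_w,\beta)}\ge\sqrt{\mathbb E_QU}-3w\sqrt V/v$. Take the supremum over $Q$. □

## APPENDIX B. Proof of Theorem 1

Given an exchangeable coupling $Q$ and a partition $\pi$, let $P_\pi$ place independent copies of $Q$ on the blocks of $\pi$. Let $P_T$ be the average of $P_\pi$ over the $M$ draws of the random sieve. Let $\bar P$ be the average over all partitions into blocks of size $K$.

**Lemma 2.** *Assume $K^3/n\to0$ and fix $\epsilon\in(0,1)$. There are cells not depending on $n$, and for each $n$ an exchangeable lifted coupling $Q$, such that*

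1. *$c=\operatorname{Cov}_Q(X_1,X_2)\ge0$ and $v_w+(K-1)c\ge(1-\epsilon)V_n$;*
2. *$\sum_n\mathbb E\,\mathrm{TV}(P_T,\bar P)<\infty$.*

*Proof.* Put $\delta=\epsilon/2$. Choose $w\le v/3$ with $(1-3w/v)^2\ge1-\delta$. Write $\beta=\beta_n$ and $\beta_0=(\delta v/3)^2$.

If $\beta\le\beta_0$, take $Q=F^K$. Then $P_T=\bar P$. Also $V_n\le(1+\delta)v$ by Proposition 1, and $v_w\ge(1-\delta)v$ by Lemma 1. This gives the first claim.

Suppose $\beta>\beta_0$. By compactness and symmetrization, an exchangeable coupling attains $V_K(F_w,\beta)$. Mix it with $F_w^K$, giving the latter weight $\delta$, and lift the result to $Q$. Then $I(Q)\le(1-\delta)\beta$, and

$$v_w+(K-1)c=(1-\delta)V_K(F_w,\beta)+\delta v_w\ge\max\{v_w,(1-\delta)^2V_n\}.$$

This again gives the first claim.

Let $q=dQ/dF^K$ and $\xi=\log q(X)$ with $X\sim Q$. If $e^{-b}$ is the smallest cell probability, then $\xi\le bK$. The functions $y\log(1/y)$ and $y\log^2y$ are at most one on $[0,1]$, so $\mathbb E\xi_-\le1$ and $\mathbb E\xi_-^2\le1$. Hence

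$$\mathbb E\xi^2\le bK(\beta+1)+1\le C_0K\beta,$$

where $C_0$ depends only on $F$ and $\epsilon$.

Put $u=c_0/K$ with $c_0=\min\{1/b,\delta/(4C_0)\}$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbb Ee^{u\xi}\le\exp\{u\beta(1-3\delta/4)\}.$$

Let $\Lambda_\pi=dP_\pi/dF^n$. Under $P_\pi$, its logarithm is a sum of $n/K$ independent copies of $\xi$. With $\tau=M^{1-\delta/2}$, Markov's inequality gives

$$P_\pi(\Lambda_\pi>\tau)\le\exp\{-c_0\delta\beta n/(4K^2)\}.$$

Split each $\Lambda_\pi$ according to whether it exceeds $\tau$. The average of the $M$ truncated parts has variance over the sieve, integrated against $F^n$, at most $\tau/M$. Each remaining part has integral $P_\pi(\Lambda_\pi>\tau)$. Therefore

$$2\,\mathbb E\,\mathrm{TV}(P_T,\bar P)\le\sqrt{\tau/M}+2P_\pi(\Lambda_\pi>\tau)\le e^{-\delta\beta_0n/(4K)}+2e^{-c_0\delta\beta_0n/(4K^2)}.$$

This is summable because $K=o(n^{1/3})$. □

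Let there be $k$ cells, with probabilities $p=(p_1,\dots,p_k)$. We have $k\ge2$ because $v_w>0$. Put

$$B=\Big\{u\in\mathbb R^k:\ \sum_ju_j=0,\ \|u\|_1\le1\Big\}.$$

For $x$ with integer coordinate sum, let $\mathcal U(x,\rho)$ be the uniform law on the integer points of $x+\rho B$. As $\rho\to\infty$, the number of these points is asymptotic to a constant times $\rho^{k-1}$, uniformly in $x$. Consequently

$$\mathrm{TV}\{\mathcal U(x,\rho),\mathcal U(x',\rho')\}\to0\quad\text{if }\rho\to\infty,\ \ \rho'/\rho\to1,\ \ x'-x\in o(\rho)B.\tag{2}$$

**Lemma 3.** *Let $u$ be uniform on $B$ and, given $u$, let $N$ be multinomial with $\nu$ trials and probabilities $p+\delta u$. If $\delta\to0$ and $\nu\delta^2\to\infty$, the law of $N$ is within $o(1)$ of $\mathcal U(\nu p,\nu\delta)$ in total variation.*

*Proof.* Draw a probability vector $r$ uniformly from the whole simplex, and then draw $N$ multinomially. By the Dirichlet integral, $N$ is uniform over all possible count vectors. Consider the events

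$$E=\{r\in p+\delta B\},\qquad E'=\{N/\nu\in p+\delta B\}.$$

Counting lattice points gives $\Pr(E')/\Pr(E)\to1$. Given $r$, we have $\|N/\nu-r\|_1=O_P(\nu^{-1/2})=o_P(\delta)$ uniformly, so $\Pr(E'\mid E)\to1$. The laws of $N$ given $E$ and given $E'$ are therefore within $o(1)$ in total variation. These are the two laws in the statement. □

**Proof of Theorem 1.** By Lemma 2, almost surely $\mathrm{TV}(P_T,\bar P)\to0$ simultaneously for all $\epsilon\in\{1/2,1/3,\dots\}$. Fix such a realization, a small $\epsilon$ from this set, and an honest sequence $C_n$.

*Step 1: a prior on the model.* For a probability vector $r$, let $F_r$ be $F$ reweighted to have cell probabilities $r$, and let $\mu_r$ be its mean. Put $\eta=n^{-1/3}$.

Draw $\pi$ uniformly from the sieve, $Y\sim P_\pi$, and independently $u$ uniform on $B$. Put $r=p+\eta u$. Include each index in a set $J$ independently with probability $\epsilon$. Set $O_i=Y_i$ for $i\notin J$, and draw $O_i$ afresh from $F_r$ for $i\in J$.

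Given $(\pi,u)$, the blocks of $O$ are independent, all marginals equal $F_{p+\epsilon\eta u}$, and the covariances within blocks equal $(1-\epsilon)^2c\ge0$. This law lies in $\mathcal M^+(T_n)$ and has $\sigma^2\ge v/2$ for large $n$. Its mean is

$$\psi=\mu+\epsilon(\mu_r-\mu).$$

Honesty gives $\Pr(\psi\in C_n)\ge1-\alpha-o(1)$. Replacing the law $P_T$ of $Y$ by $\bar P$ changes this probability by $o(1)$. We use $Y\sim\bar P$ from now on.

*Step 2: the data look i.i.d. and do not reveal their own error.* Let $\Pi$ be the law of an i.i.d. sample from $F_{p+\epsilon\eta u}$, averaged over $u$. Each of these marginals is within $n^{-1/3}$ of $F$, so $\mathbb E_\Pi|C_n|\le L_n(C_n)$. Define

$$W=\sum_{i\notin J}\{a(Y_i)-\mu\}.$$

We claim that

$$\mathrm{TV}\{\mathcal L(W,O),\ \mathcal L(W)\otimes\Pi\}\to0,\tag{3}$$

where $\mathcal L$ denotes the law.

Let $N$ be the vector of cell counts of $O$, and $N'$ the counts over $i\notin J$. We have $|J|/n\to\epsilon$ in probability. By Lemma 3, the law of $N$ given $(J,Y)$ is within $o_P(1)$ of $\mathcal U(N'+|J|p,\,|J|\eta)$.

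The vector $N'+|J|p-np$ is a sum of $n/K$ centered block terms, each of size $O(K)$. Given the partition, these terms are independent. Its size is therefore $O_P(\sqrt{Kn})=o_P(n\eta)$. By (2), the law of $N$ given $(J,Y)$ is within $o_P(1)$ of $\mathcal U(np,\epsilon n\eta)$.

Lemma 3 gives the same approximation for the law of $N$ under $\Pi$. Since $W$ is a function of $(J,Y)$, this proves (3) with $N$ in place of $O$.

The pairs consisting of the cell of $O_i$ and the indicator of $i\in J$ are exchangeable, and $(W,N)$ is a symmetric function of them. Given $(W,N)$, the cell labels are therefore in uniformly random order. Given the labels and $J$, the values are independent draws from $F$ conditioned on the cells. This is also the conditional law of $O$ given $N$ under $\Pi$, and (3) follows.

*Step 3: coverage.* The variable $W$ is distributed as a sum of $n/K$ i.i.d. centered terms bounded by $K$. Its variance is $ns_n^2$, where

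$$s_n^2=(1-\epsilon)v_w+(1-\epsilon)^2(K-1)c\ge(1-\epsilon)^3V_n .$$

By the Berry–Esseen theorem, $W/(s_n\sqrt n)$ is within $O(K/\sqrt n)$ of the standard normal law in Kolmogorov distance.

Next write

$$\sum_ia(O_i)-n\psi=W+W',\qquad W'=\sum_{i\in J}\{a(O_i)-\mu\}-n\epsilon(\mu_r-\mu).$$

Given $u$, the term $W'$ is a sum of $n$ independent centered variables, each with variance at most $\epsilon$. So $\Pr(|W'|>\epsilon^{1/4}\sqrt n)\le\sqrt\epsilon$.

Outside this event, $\psi\in C_n$ forces $W/\sqrt n$ into an interval of length $\sqrt n|C_n|+2\epsilon^{1/4}$. That interval is determined by $O$ and any independent randomization.

Let $h(x)=\Pr(|Z|\le x)$, which is increasing and concave on $[0,\infty)$. A normal law gives the most mass to an interval of given length when the interval is centered. By (3) and Jensen's inequality,

$$1-\alpha-\sqrt\epsilon-o(1)\le\mathbb E_\Pi\,h\Big(\frac{\sqrt n|C_n|+2\epsilon^{1/4}}{2s_n}\Big)\le h\Big(\frac{\sqrt nL_n(C_n)+2\epsilon^{1/4}}{2s_n}\Big).$$

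Since $V_n\ge v$,

$$\liminf_n\frac{L_n(C_n)}{\ell_n}\ge\frac{(1-\epsilon)^{3/2}h^{-1}(1-\alpha-\sqrt\epsilon)-\epsilon^{1/4}/\sqrt v}{z}.$$

The right side tends to one as $\epsilon\to0$. □

## APPENDIX C. Proof of Theorem 2

For $x,y\in[-1,1]^n$,

$$|A_G(x)-A_G(y)|\le2K\|x-y\|_1/n.\tag{4}$$

We use the following result of Sah et al. [2020, Theorem 1.14]. Let $\omega$ be a positive measure on a finite set. Let $\kappa$ be a nonnegative, symmetric, positive semidefinite kernel on that set. Put

$$Z_G=\int\prod_{ij\in E(G)}\kappa(x_i,x_j)\prod_i\omega(dx_i).$$

Write $Z_\Delta$ for this quantity on the clique with $K$ vertices. If $G$ is $(K-1)$-regular on $n$ vertices, then

$$Z_G\le Z_\Delta^{\,n/K}.\tag{5}$$

**Proof of (a).** If $M=1$, both sides equal $v$. Assume $\beta=K\log M/n>0$. First suppose $F$ has finite support, and translate it so that $\mu=0$.

*Step 1: cliques are extremal.* For $t>0$ and a function $\phi$ with $\int\phi\,dF=0$, take

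$$\kappa(x,y)=e^{2txy},\qquad\omega(dx)=e^{tx^2-\phi(x)}F(dx).$$

The power series of $\kappa$ shows that it is positive semidefinite. With these choices,

$$Z_G=\mathbb E\exp\Big\{tnA_G(X)-\sum_i\phi(X_i)\Big\}.$$

For this kernel, (5) extends to all graphs of maximum degree at most $K-1$. To see this, take two copies of $G$. Join each vertex in the set $S$ of vertices with degree below $K-1$ to its twin, and call the result $G'$. Let $Y,Y'$ be independent draws from the Gibbs measure with normalizing constant $Z_G$. Jensen's inequality gives

$$Z_{G'}=Z_G^2\,\mathbb E\exp\Big\{2t\sum_{i\in S}Y_iY_i'\Big\}\ge Z_G^2\exp\Big\{2t\sum_{i\in S}(\mathbb EY_i)^2\Big\}\ge Z_G^2 .$$

So doubling does not decrease $\log Z$ per vertex. After at most $K-1$ doublings the graph is $(K-1)$-regular, and (5) applies.

Since $\phi$ is centered, Jensen's inequality now gives

$$tn\,\mathbb E\max_{G\in T}A_G(X)\le\log\sum_{G\in T}Z_G\le\frac nK(\beta+\log Z_\Delta).\tag{6}$$

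*Step 2: choosing $\phi$.* We have $Z_\Delta=\mathbb E_{F^K}\exp\{tKU-\sum_i\phi(X_i)\}$. On the space of centered functions, $\min\phi\to-\infty$ as $\|\phi\|_\infty\to\infty$. Thus $Z_\Delta\to\infty$, and $Z_\Delta$ has a minimizer $\phi$.

Let $Q_t$ have density $Z_\Delta^{-1}\exp\{tKU-\sum_i\phi(x_i)\}$ with respect to $F^K$. It is exchangeable. The first-order condition says that its marginal integrates every $F$-centered function to zero, so that marginal is $F$.

Thus $Q_t$ is a coupling, and $\log Z_\Delta=tK\,\mathbb E_{Q_t}U-I(Q_t)$. With $b_t=I(Q_t)$, inequality (6) yields

$$\mathbb E\max_{G\in T}A_G(X)\le V_K(F,b_t)+\frac{\beta-b_t}{tK}.$$

Let $\lambda\ge0$ be a supergradient of $V_K(F,\cdot)$ at $\beta$. For $\delta>0$, choose $t$ with $1/(tK)=\lambda+\delta$. The right side is then at most $V_K(F,\beta)+\delta\beta$. Let $\delta\to0$.

*Step 3: general $F$.* Apply the result to $a(X_i)$. By (4) and Lemma 1, the expected maximum is at most $V_K(F,\beta)+2Kw$. Let $w\to0$. □

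Part (b) needs a routine bound, proved by the coloring argument of Janson [2004].

**Lemma 4.** *Let $P$ have a common mean $\psi$ and a dependency graph $G_0$ with neighborhoods of size at most $K$. For any sieve $T$,*

$$\mathbb E\max_{G\in T}\big|A_G(O-\psi)-\mathbb EA_G(O-\psi)\big|\le\sqrt{8K^3\log(2M)/n},$$

$$\mathbb E\max_{G\in T}\big|\sigma_n^2(G)-A_G(O-\psi)\big|\le2\sqrt{K^3/n}.$$

*Moreover, $\mathbb EA_{G_0}(O-\psi)=\sigma^2(P)$.*

*Proof.* The sum $nA_G(O-\psi)$ has at most $nK$ terms, each in $[-1,1]$. For a given term $(i,j)$, at most $4K^2$ terms, itself included, have an index in $\Omega_{G_0,i}\cup\Omega_{G_0,j}$. Greedy coloring therefore splits the terms into at most $4K^2$ classes, each consisting of independent variables.

By Hoeffding's lemma and Hölder's inequality, the centered sum is sub-Gaussian with variance proxy $4K^2\cdot nK$. The sub-Gaussian maximal inequality gives the first bound. The second follows from (4) and $\operatorname{Var}\bar O\le K/n$. The last statement holds because nonadjacent observations are uncorrelated. □

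**Proof of (b).** Take any $P_n\in\mathcal M(T_n)$ with $\sigma^2(P_n)\ge c>0$, and a dependency graph $G_n\in T_n$ for $P_n$.

Janson [1988, Theorem 2] states that a sum of $n$ uniformly bounded variables with dependency degree at most $K$ and standard deviation $\varsigma_n$ is asymptotically normal, provided $(n/K)^{1/m}K/\varsigma_n\to0$ for some integer $m$. Here $m=4$ works, because $K^3/n\to0$.

Lemma 4, applied to $\{G_n\}$, gives

$$\bar\sigma_n^2\ge\sigma_n^2(G_n)=\sigma^2(P_n)\{1+o_P(1)\}.$$

Honesty follows.

Now let $O\sim H^n$ with $\mathrm{TV}(H,F)\le n^{-1/3}$. Couple $O$ with $X\sim F^n$ so that $\Pr(O_i\ne X_i)\le n^{-1/3}$. By (4) and part (a),

$$\mathbb E\bar\sigma_n^2\le V_n+2K(2n^{-1/3}+n^{-1/2})=V_n+o(1).$$

For any one $G\in T_n$, the negative part of $\bar\sigma_n^2$ is at most $|\sigma_n^2(G)-\operatorname{Var}H|$. This has expectation $o(1)$ by Lemma 4. Both estimates are uniform in $H$. Jensen's inequality and $V_n\ge v$ give $L_n(C_n^*)\le(1+o(1))\ell_n$. □

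## APPENDIX D. Proofs of Theorem 3 and the Corollary

**Proof of Theorem 3.** Let $R(x)=\max_\pi A_\pi(x-\mu)$, the maximum being over the $M$ random partitions. By Lemma 4, it suffices to show that $R(O)/V_n\to1$ in probability.

We first show that the dependence in $O$ is irrelevant to $R(O)$. The law of the random sieve is invariant under relabeling. So $R(O)$ has the same law as $R(O^\uparrow)$, where $O^\uparrow$ is the sorted sample.

The empirical distribution function $\hat F$ of $O$ satisfies $\mathbb E|\hat F(t)-F(t)|\le\sqrt{K/n}$ for each $t$. The same bound holds under $F^n$ and under $\bar P$. If $O'$ has either of these laws and is independent of the sieve, then (4) gives

$$\mathbb E|R(O^\uparrow)-R(O'^\uparrow)|\le2K\int_0^1\mathbb E|\hat F(t)-\hat F'(t)|\,dt\le4\sqrt{K^3/n}\to0.\tag{7}$$

Take $\bar P$ from Lemma 2. The joint law of the sieve and an independent $Y\sim\bar P$ is within $o(1)$, in total variation, of the law under which $Y\sim P_\pi$ for a randomly chosen member $\pi$ of the sieve. Under the latter law, Lemma 4 gives

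$$R(Y)\ge A_\pi(Y-\mu)=v+(K-1)c+o_P(1)\ge(1-\epsilon)V_n+o_P(1).$$

By (7), the same lower bound holds for $R(X)$ with $X\sim F^n$, for every $\epsilon>0$. Also $R(X)\ge0$, and $\mathbb ER(X)\le V_n$ by Theorem 2(a). These facts imply $R(X)/V_n\to1$ in probability. Applying (7) once more transfers the limit to $R(O)$. □

**Proof of the Corollary.** By Proposition 1, $V_n\to v$ if and only if $\beta_n\to0$. Part (i) follows from Theorems 1 and 2.

For (ii), nonnegative covariances give $\mathbb EA_G(O-\psi)\le\sigma^2(P)$ for every $G$, with equality at a dependency graph. Lemma 4 then gives

$$\sup_{P\in\mathcal M^+(T)}\mathbb E|\bar\sigma_n^2-\sigma^2(P)|\le6\sqrt{K^3\log(2M)/n},$$

which proves sufficiency.

Conversely, take a uniformly consistent estimator and truncate it to $[0,K]$. Its Wald interval is honest over $\mathcal M^+(T_n)$ and has $L_n\sim2z\sqrt{v/n}$. On random sieves, Theorem 1 then forces $V_n\to v$, and so $\log M=o(n)$. □

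## APPENDIX E. Proof of Proposition 2

The case $\beta=0$ is immediate, so let $\beta>0$. Put $j(s)=(s-1-\log s)/2$.

*Upper bound.* For $0<u<\gamma^{-2}$, the Gaussian representation used in Appendix A gives $\mathbb E_{F^K}e^{uU/2}\le(1-u\gamma^2)^{-1/2}$. Applying this with a slightly larger $u$ gives uniform integrability. The central limit theorem then yields $\mathbb E_{F^K}e^{uU/2}\to(1-uv)^{-1/2}$.

Take $u=(1-1/s)/v$ with $1<s<s_*$. The entropy inequality gives

$$\limsup_KV_K(F,\beta)\le\frac{vs\,(2\beta+\log s)}{s-1}.$$

Let $s$ increase to $\min\{s(\beta),s_*\}$ to obtain the stated value.

*Lower bound, first regime.* Fix $s>1$ with $j(s)<\beta$. Let $\xi$ be $N(0,s-1)$ conditioned on $|\xi|\le R$. For large $K$,

$$q_K(x)=\mathbb E_\xi\prod_{i=1}^K\Big\{1+\frac{\xi(x_i-\mu)}{\sqrt{Kv}}\Big\}$$

is the density of a coupling $Q_1$, and $\mathbb E_{Q_1}U\to v(1+\mathbb E\xi^2)$.

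Under $F^K$, expanding the logarithm of the product shows that $q_K$ converges in law to $g_R(Z)=\mathbb E_\xi e^{\xi Z-\xi^2/2}$. Also $\int q_K^2\,dF^K\le e^{R^2}$. Hence $I(Q_1)\to\mathbb E\,g_R(Z)\log g_R(Z)$.

As $R\to\infty$, $g_R$ converges pointwise to the density of $N(0,s)$ with respect to $N(0,1)$. It is eventually at most twice that density. By dominated convergence, $\mathbb E\,g_R\log g_R\to j(s)$. Also $\mathbb E\xi^2\to s-1$. Thus $\liminf_KV_K(F,\beta)\ge vs$. Let $s\uparrow s(\beta)$.

*Lower bound, second regime.* Suppose $j(s_*)<\beta$, and construct $Q_1$ with $s=s_*$. For $\lambda\ne0$, let $F_\lambda$ be the exponential tilt of $F$. Write its mean as $\mu+m_\lambda$, and put $d_\lambda=\mathrm{KL}(F_\lambda\|F)$.

Let $\Gamma=\sup_\lambda m_\lambda^2/(2d_\lambda)$, which is finite by Pinsker's inequality. Then

$$\log\mathbb E_Fe^{\lambda(X-\mu)}=\lambda m_\lambda-d_\lambda\le\lambda m_\lambda-\frac{m_\lambda^2}{2\Gamma}\le\frac{\Gamma\lambda^2}2 .$$

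So $\Gamma\ge\gamma^2$. This is one direction of the duality of Bobkov and Götze [1999].

Fix $\lambda\neq0$, $\epsilon\in(0,1)$ and $\rho>0$ with $\rho d_\lambda<\beta-j(s_*)$. Define

$$\tilde F=F-\frac{\rho}{\epsilon K}(F_\lambda-F),\qquad Q=\Big(1-\epsilon-\frac\rho K\Big)Q_1+\frac\rho KF_\lambda^K+\epsilon\tilde F^K .$$

Since $d\tilde F/dF=1+O(1/K)$, the measure $\tilde F$ is a probability law for large $K$, and $\mathrm{KL}(\tilde F^K\|F^K)=O(1/K)$. The marginals of $Q$ are exactly $F$. By convexity of $I$ and nonnegativity of $U$,

$$I(Q)\le I(Q_1)+\rho d_\lambda+o(1),\qquad \mathbb E_QU\ge\Big(1-\epsilon-\frac\rho K\Big)\mathbb E_{Q_1}U+\rho m_\lambda^2 .$$

For $R$ and then $K$ large, $I(Q)\le\beta$. Let $K\to\infty$, $R\to\infty$ and $\epsilon\to0$ in that order, and optimize over $\rho$ and $\lambda$. This gives

$$\liminf_KV_K(F,\beta)\ge vs_*+2\gamma^2\{\beta-j(s_*)\}=\gamma^2(2\beta+\log s_*).\qquad\square$$
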